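# Superconvergence of approximate quasi-maximum likelihood estimators for possibly degenerate diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-maximum likelihood estimator of a discretely observed diffusion can be approximated by running a numerical scheme with step $h$ between observations. Jimenez (2012) showed that the resulting estimator is asymptotically normal, with a bias that vanishes with $h$. Existing quantitative results bound this bias by the weak error of the scheme. We prove that the estimator can converge almost twice as fast as the moments from which it is built. If the coefficients have $r\geq3$ bounded derivatives and the observations have densities with $r-1$ Sobolev derivatives, extrapolated Euler moments give a bias $O(h^\beta)$ for every $\beta<r-\frac12$, uniformly in the sample size. No ellipticity or bracket condition is imposed. A family of test equations shows that the exponent $r-\frac12$ is sharp, and that the moments themselves can have an error of order $h^{r/2}$.

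## 1 Introduction

The transition density of a stochastic differential equation (SDE) is rarely explicit. Quasi-maximum likelihood (QML) estimation replaces it by the Gaussian density with the same mean and variance (Bollerslev & Wooldridge 1992). These two moments must usually be approximated as well. A one-step approximation leaves a bias that persists when the sampling interval is fixed (Florens-Zmirou 1989).

Jimenez (2012) computes the moments from a scheme of weak order $\beta$ on a finer grid with step $h$. His main theorem states that the estimator is asymptotically normal and that its asymptotic bias tends to zero with $h$. It gives no rate. For martingale estimating functions, Kessler & Paredes (2002) obtained the rate $h^\beta$. Kristensen & Salanié (2017) give a general account of how approximation errors pass to estimators, and Iguchi et al. (2022) study second-order schemes for likelihood inference with intermediate steps.

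In these results the estimator inherits the order of the scheme, and high order requires much smoothness. For possibly degenerate equations, the standard theory asks for $2\beta+2$ derivatives of the coefficients (Kloeden & Platen 1999, Chapter 14). The expansions behind extrapolation were established for smooth coefficients (Talay & Tubaro 1990, Bally & Talay 1996). For elliptic equations with Hölder coefficients, the bounds of Mikulevičius & Platen (1991) and Konakov & Menozzi (2017) give half an order per derivative.

The bias of an estimator, however, depends only on an average of the numerical error over the law of the observations. We show that each derivative of their density adds half an order. If the coefficients have $r$ derivatives and the densities have $n\le r-1$, then the estimator built from $J$ extrapolated Euler schemes has bias

$$O(h^\beta)\qquad\text{whenever }\ \beta\le J\ \text{ and }\ \beta<\frac{r+n}{2}.$$

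This is Theorem 6, the main result. For $n=r-1$ it has three consequences.

- An integer order $\beta\geq2$ needs $\beta+1$ derivatives instead of $2\beta+2$.
- With $2\beta+2$ derivatives, every order below $2\beta+\frac32$ is reached.
- With $M$ observations, $M^{1/(2r-1)+\eta}$ steps per sampling interval give the limit law of the exact QML estimator, for any $\eta>0$. For $r=4$ this is about $M^{1/7}$ steps, whereas the standard theory asks for more than $M^{1/2}$.

Theorem 11 shows that the exponent $r-\frac12$ cannot be increased for these estimators. It also shows that no bound on the absolute error of the moments could give an exponent above $r/2$.

Several ideas in the proof are borrowed. Superconvergence in negative norms is classical in numerical analysis (Bramble & Schatz 1977, Mock & Lax 1978). Comparison with a mollified equation is used by Konakov & Menozzi (2017). Error expansions for degenerate parabolic equations in Sobolev spaces appear in Gyöngy & Krylov (2005), and energy estimates along the noise directions appear in Le Bris & Lions (2008). The new step is an expansion, without ellipticity, that costs only two derivatives per order and continues into Sobolev spaces of negative order.

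Section 2 fixes notation. Section 3 reduces the statistical problem to an averaged error criterion, by standard arguments. Section 4 verifies that criterion for extrapolated Euler schemes, and Section 5 proves sharpness.

## 2 Notation and preliminaries

Consider the equation in $\mathbb R^d$

$$dx(t)=f(t,x(t);\theta)\,dt+\sum_{i=1}^{d'}g_i(t,x(t);\theta)\,dw^i(t),\tag{1}$$

with coefficients that are uniformly Lipschitz in $x$ and of linear growth. Put $G=[g_1,\dots,g_{d'}]$. The parameter ranges over a compact convex set $\mathcal D\subset\mathbb R^p$, and the true value $\theta_0$ is an interior point. The data $z_0,\dots,z_M$ are the values of a solution with $\theta=\theta_0$ at times $t_0<\dots<t_M$, where $t_k-t_{k-1}\le\Delta$.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $F=O_{\rm pol}(a)$ if $|F|\le Ca\langle x\rangle^\ell$ for some $C,\ell$. Constants never depend on $k,M,h,t,x,\theta$. They depend on the equation only through the constants in the assumptions. Primes on functions of $\theta$ denote derivatives.

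Let $\phi(x)=(x,xx^\intercal)$ and

$$m_k(x;\theta)=E_\theta\big(\phi(x(t_k))\mid x(t_{k-1})=x\big).$$

Denote by $\mu_k$ and $\Sigma_k$ the mean and variance determined by $m_k$. The exact QML estimator $\widehat\theta_M$ is a measurable minimizer over $\mathcal D$ of

$$U_M(\theta)=\frac1M\sum_{k=1}^M\Big[\ln\det\Sigma_k+(z_k-\mu_k)^\intercal\Sigma_k^{-1}(z_k-\mu_k)\Big],\tag{2}$$

where the moments are evaluated at $(z_{k-1};\theta)$. Set $W_M=EU_M$. We assume forgetting, regularity and identifiability conditions of the kind used by Ljung & Caines (1979), on whose result the theorem of Jimenez rests.

**(A1)** $\sup_kE|z_k|^q<\infty$ for every $q$, and the strong mixing coefficients of $(z_k)$ decay exponentially.

**(A2)** $\Sigma_k$ is positive definite and $\Sigma_k^{-1}=O_{\rm pol}(1)$. The function $m_k$ is $C^3$ in $\theta$, with derivatives $O_{\rm pol}(1)$.

**(A3)** For some $\lambda>0$ and all $M\ge M_0$, $\theta\in\mathcal D$,
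$$W_M(\theta)-W_M(\theta_0)\ge\lambda|\theta-\theta_0|^2,\qquad M\operatorname{Cov}(U_M'(\theta_0))\ge\lambda I.$$

Two known consequences of (A1) will be used. Let $Y_k$ be centred functions of $(z_{k-1},z_k)$, possibly depending on $M$. For $q\ge2$,

$$\Big\|\sum_{k=1}^MY_k\Big\|_{L^q}\le C_q\sqrt M\,\max_k\|Y_k\|_{L^{2q}}\tag{3}$$

(Doukhan 1994, Section 1.4). If the $Y_k$ have uniformly bounded moments of each order and their sum has variance $M$, then $M^{-1/2}\sum Y_k\Rightarrow\mathcal N(0,1)$ (Ekström 2014).

For an integer $n\ge0$ and $\ell\in\mathbb R$, define

$$\|u\|_{n,\ell}^2=\sum_{|\alpha|\le n}\int|\partial^\alpha u|^2\langle x\rangle^{-2\ell}dx,\qquad \|u\|_{-n,\ell}=\sup\Big\{\int u\psi:\ \psi\in C_c^\infty,\ \|\psi\|_{n,-\ell}\le1\Big\}.$$

By duality, $\|u\|_{-n,\ell}$ is the least value of $\|V\|_{0,\ell}$ among vectors $V=(V_\alpha)_{|\alpha|\le n}$ with $u=\sum\partial^\alpha V_\alpha$.

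## 3 Mean order-$\beta$ quasi-maximum likelihood estimator

Let $m_{h,k}$, $0\le h\le h_0$, approximate $m_{0,k}=m_k$. Define $\mu_{h,k}$, $\Sigma_{h,k}$, $U_{M,h}$, $W_{M,h}$ and the estimator $\widehat\theta_M(h)$ from $m_{h,k}$ as above. Call the approximation *regular* if it is $C^3$ in $\theta$, $\Sigma_{h,k}$ is positive definite, and for some $\nu>0$

$$\partial_\theta^\kappa m_{h,k}=O_{\rm pol}(1)\ \ (|\kappa|\le3),\qquad\Sigma_{h,k}^{-1}=O_{\rm pol}(1),\qquad m_{h,k}-m_k=O_{\rm pol}(h^\nu).\tag{4}$$

A partial derivative in $\theta$, denoted by a dot, of the $k$th summand of $U_{M,h}$ equals

$$-2\dot\mu^\intercal\Sigma^{-1}(z_k-\mu)-\operatorname{tr}\Big(\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}\big[(z_k-\mu)(z_k-\mu)^\intercal-\Sigma\big]\Big).\tag{5}$$

This is linear in $\phi(z_k)-m_{h,k}$. The gradient of the summand is therefore $\Gamma_{h,k}\,(\phi(z_k)-m_{h,k})$, where the matrix $\Gamma_{h,k}$ is a fixed polynomial in $m_{h,k}$, $m_{h,k}'$ and $\Sigma_{h,k}^{-1}$.

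**Definition 1.** The estimator $\widehat\theta_M(h)$ has *mean order* $\beta>0$ if the approximation is regular and, for all $k$,

$$\Big|E\big[\big(\Gamma_{h,k}\,(m_k-m_{h,k})\big)(z_{k-1};\theta_0)\big]\Big|\le Ch^\beta.\tag{6}$$

A regular approximation of weak order $\beta$ in the sense of Jimenez (2012) satisfies (6). The converse fails, because the absolute value in (6) lies outside the expectation.

### 3.1 Convergence

**Lemma 2.** *Assume (A1)–(A3), and let the approximation be regular. For small $h$ and $M\ge M_0$, the function $W_{M,h}$ has a unique minimizer $\theta_{M,h}=\theta_0+\Delta\theta_M(h)$, and*

$$C^{-1}|W_{M,h}'(\theta_0)|\le|\Delta\theta_M(h)|\le C|W_{M,h}'(\theta_0)|.\tag{7}$$

*Moreover, for every $q$,*

$$\widehat\theta_M(h)-\theta_{M,h}=-W_{M,h}''(\theta_{M,h})^{-1}U_{M,h}'(\theta_{M,h})+R,\qquad\|R\|_{L^q}\le C_q/M.\tag{8}$$

**Proof.** Interpolation between the first and third bounds in (4) shows that the $\theta$-derivatives of $m_{h,k}-m_k$ up to order two are $O_{\rm pol}(h^{\nu/3})$. Hence $W_{M,h}-W_M=O(h^{\nu/3})$ in $C^2(\mathcal D)$, and both functions are bounded in $C^3(\mathcal D)$.

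By (A3), $W_M''(\theta_0)\ge2\lambda I$. Thus, for small $h$, we have $W_{M,h}''\ge\lambda I$ on a fixed open ball $B\subset\mathcal D$ centred at $\theta_0$. Outside the concentric ball of half the radius, $W_{M,h}-W_{M,h}(\theta_0)$ exceeds a positive constant. This gives uniqueness, (7), and
$$W_{M,h}(\theta)-W_{M,h}(\theta_{M,h})\ge c|\theta-\theta_{M,h}|^2\quad\text{on }\mathcal D.$$

Let $S=\|U_{M,h}-W_{M,h}\|_{C^2(\mathcal D)}$. Apply (3) to the derivatives up to order three, and use the embedding $W^{3,q}(\mathcal D)\subset C^2(\mathcal D)$ for $q>p$. This gives $\|S\|_{L^q}\le C_qM^{-1/2}$. The quadratic lower bound implies $|\widehat\theta_M(h)-\theta_{M,h}|\le CS$.

If $\widehat\theta_M(h)\in B$, expanding $U_{M,h}'(\widehat\theta_M(h))=0$ gives $|R|\le CS^2$. Otherwise $S$ is bounded below by a positive constant, so $|R|\le CS\le C'S^2$. ∎

**Theorem 3.** *Assume (A1)–(A3), and let $\widehat\theta_M(h)$ have mean order $\beta$. For small $h$ and all $M\ge M_0$,*

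$$|\Delta\theta_M(h)|\le Ch^\beta,\tag{9}$$
$$|E\widehat\theta_M(h)-\theta_0-\Delta\theta_M(h)|\le C/M,\tag{10}$$
$$E|\widehat\theta_M(h)-\widehat\theta_M-\Delta\theta_M(h)|\le C\big(h^{\nu/3}M^{-1/2}+M^{-1}\big).\tag{11}$$

**Proof.** Conditioning on $z_{k-1}$ shows that $W_{M,h}'(\theta_0)$ is the average over $k$ of the expectations in (6). So (7) gives (9), and (4) also gives $|\Delta\theta_M(h)|\le Ch^\nu$. The leading term of (8) is centred, which proves (10).

The summands of $U'_{M,h}(\theta_{M,h})$ and $U_M'(\theta_0)$ differ by $O(h^{\nu/3})$ in every $L^q$. The matrices $W''_{M,h}(\theta_{M,h})$ and $W_M''(\theta_0)$ differ by the same order. Subtracting (8) at $h=0$ from (8) at $h$ and using (3) gives (11). ∎

### 3.2 Asymptotic properties

Set $P_{M,h}=M\,(W_{M,h}'')^{-1}\operatorname{Cov}(U_{M,h}')(W_{M,h}'')^{-1}$, evaluated at $\theta_{M,h}$.

**Theorem 4.** *Under the assumptions of Theorem 3, there is $h_1>0$ such that, for every sequence $h=h_M\in[0,h_1]$, we have $\widehat\theta_M(h)-\theta_0-\Delta\theta_M(h)\to0$ almost surely and*

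$$\sqrt M\,P_{M,h}^{-1/2}\big(\widehat\theta_M(h)-\theta_0-\Delta\theta_M(h)\big)\Rightarrow\mathcal N(0,I).$$

*If $Mh^{2\beta}\to0$, then $\sqrt M\,E|\widehat\theta_M(h)-\widehat\theta_M|\to0$ and*
$$\sqrt M\,P_{M,0}^{-1/2}(\widehat\theta_M(h)-\theta_0)\Rightarrow\mathcal N(0,I).$$

**Proof.** By (3) and (8), $E|\widehat\theta_M(h)-\theta_{M,h}|^4\le CM^{-2}$, so the Borel–Cantelli lemma gives the almost sure limit. The comparison in the previous proof shows that $P_{M,h}-P_{M,0}=O(h^{\nu/3})$. By (A3), $P_{M,h}$ is then uniformly positive definite for small $h$. Apply the central limit theorem of Section 2 to each linear combination of the components of the normalized leading term in (8). The last assertions follow from (9) and (11). ∎

Theorem 4 covers both a fixed step and a step that decreases with $M$. It remains to find how large $\beta$ can be.

## 4 Mean order-$\beta$ QML estimator based on extrapolated Euler approximations

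We do not use the Local Linearization recursion of Jimenez (2012, Section 4). Its first-order version linearizes around the running mean, so its mean tends to the solution of $\dot y=f(t,y)$. For nonlinear $f$, this is in general not the conditional mean.

Let $\xi\in\mathbb R^{d'}$ have independent symmetric components with variance one and finite moments of all orders. Gaussian and two-point variables are both allowed. An Euler step of size $h$ from time $t$ is the random map

$$\Phi(x)=x+hf(t,x)+\sqrt h\,G(t,x)\xi,\tag{12}$$

with an independent copy of $\xi$ at each step. Let $m_{h,k}^{(i)}(x;\theta)$ be the expectation of $\phi$ after $i\lceil(t_k-t_{k-1})/h\rceil$ equal steps from $(t_{k-1},x)$ to $t_k$. Define the Richardson–Romberg combination (see Pagès 2007)

$$\widetilde m_{h,k}=\sum_{i=1}^J\gamma_i\,m_{h,k}^{(i)},\qquad\gamma_i=\frac{(-1)^{J-i}\,i^J}{i!\,(J-i)!}.\tag{13}$$

The weights satisfy $\sum\gamma_i=1$ and $\sum\gamma_ii^{-j}=0$ for $1\le j<J$. To keep the variance positive far from the origin, set

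$$m_{h,k}=\chi(h^bx)\,\widetilde m_{h,k}+(1-\chi(h^bx))\,(0,I).\tag{14}$$

Here $\chi$ is smooth with values in $[0,1]$, equals one for $|x|\le1$, and vanishes for $|x|\ge2$. The exponent $b>0$ is any sufficiently small constant.

The smoothness assumptions are as follows.

**(B$_r$)** The functions $c\in\{f,g_1,\dots,g_{d'}\}$ are defined for all real $t$ and are $C^r$ in $(x,\theta)$, with derivatives $O_{\rm pol}(1)$. For every $l\ge0$,
$$|\partial_t^lc(t,0;\theta)|+\sum_{1\le|\alpha|\le r}|\partial_t^l\partial_x^\alpha c(t,x;\theta)|\le K_l.$$

**(D$_n$)** Each $z_k$ has a density $\pi_k$, and $\sup_k\|\pi_k\|_{n,-\ell}<\infty$ for every $\ell$.

Condition (D$_n$) is compatible with degenerate noise. For example, the oscillator
$$dx_1=x_2\,dt,\qquad dx_2=-(\nabla\mathcal U(x_1)+x_2)\,dt+\sqrt2\,dw$$
has stationary density proportional to $e^{-\mathcal U(x_1)-|x_2|^2/2}$. This density satisfies (D$_{r-1}$) when (B$_r$) holds and $\mathcal U$ grows quadratically.

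**Theorem 5.** *Assume (B$_r$) with $r\ge2$. Let $0\le n\le r-1$, $\beta\le J$ and $\beta<(r+n)/2$. There are $C,\ell$ such that, for small $h$,*
$$\|\widetilde m_{h,k}(\cdot\,;\theta)-m_k(\cdot\,;\theta)\|_{-n,\ell}\le Ch^\beta.$$

**Theorem 6.** *Assume (A1)–(A3), (B$_r$) and (D$_n$), where $r\ge3$ and $0\le n\le r-1$. The estimator defined by (14) has mean order $\beta$ whenever $0<\beta\le J$ and $\beta<(r+n)/2$. In particular,*
$$|\Delta\theta_M(h)|\le Ch^\beta,\qquad|E\widehat\theta_M(h)-\theta_0|\le C(h^\beta+M^{-1}),$$
*and the estimator is asymptotically equivalent to the exact QML estimator when $Mh^{2\beta}\to0$. For $n=r-1$ and $J\ge r$, this holds for every $\beta<r-\frac12$.*

**Proof of Theorem 6.** The derivatives of the Euler iterates in $(x,\theta)$, up to order $r$, solve linear Euler recursions with bounded coefficients. The sources involve only lower derivatives and functions of polynomial growth. The Burkholder and Gronwall inequalities therefore show that the derivatives of $\widetilde m_{h,k}$ up to order $r$ are $O_{\rm pol}(1)$. The same holds for the exact conditional moments.

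For a function with three polynomially bounded derivatives, the Taylor and Itô formulas give a one-step weak error $O_{\rm pol}(h^{3/2})$. Summing over the steps gives $\widetilde m_{h,k}-m_k=O_{\rm pol}(h^{1/2})$.

By (A2), for small $b$ and $h$, the variance determined by $\widetilde m_{h,k}$ is at least $\Sigma_k/2$ on $|x|\le2h^{-b}$. The variance is a concave matrix function of the first two moments, so $\Sigma_{h,k}^{-1}=O_{\rm pol}(1)$. Also $m_{h,k}-\widetilde m_{h,k}=O_{\rm pol}(h^q)$ for every $q$, because this difference vanishes on $|x|\le h^{-b}$. Thus (4) holds with $\nu=\frac12$.

The $x$-derivatives of $\Gamma_{h,k}$ up to order $r-1$ are $O_{\rm pol}(1)$. Hence the left side of (6) is at most
$$C\|\Gamma_{h,k}\pi_{k-1}\|_{n,-\ell}\,\|\widetilde m_{h,k}-m_k\|_{-n,\ell}+Ch^\beta.$$
This is $O(h^\beta)$ by (D$_n$) and Theorem 5. Theorems 3 and 4 give the remaining statements. ∎

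The rest of this section proves Theorem 5. Fix $\theta$ and a component $\varphi$ of $\phi$. Put $T=t_k$ and $\mathcal I=[T-\Delta,T]$. Until the last step of the proof, $h$ denotes the step of a single Euler scheme.

We make two reductions.

- The coefficients may be assumed to have compact support in $x$. Multiplying them by $\chi(x/R)$ preserves (B$_r$) uniformly in $R\ge1$. As $R\to\infty$, the exact and approximate moments converge pointwise under a polynomial bound.
- The variable $\xi$ may be replaced in (12) by $\xi1_{\{|\xi|\le h^{-1/4}\}}$, which is still symmetric. This changes its moments by $O(h^q)$, and those of the scheme by $O(h^q)\langle x\rangle^2$, for every $q$.

For small $h$, the map $\Phi$ is then a $C^r$ diffeomorphism with $|\nabla\Phi-I|\le\frac12$ and $|\Phi(x)-x|\le\frac12\langle x\rangle$.

### 4.1 Stability in negative norms

**Lemma 7.** *Let $Qu=E(u\circ\Phi)$. For $0\le n\le r-1$ and every $\ell$,*
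$$\|Qu\|_{-n,\ell}\le(1+Ch)\|u\|_{-n,\ell}.$$

**Proof.** Let $u=\sum_{|\alpha|\le n}\partial^\alpha V_\alpha$. By density we may take $V$ smooth. Iterate the identity $(\nabla v)\circ\Phi=(\nabla\Phi)^{-\intercal}\nabla(v\circ\Phi)$, and move all derivatives to the left. This gives
$$u\circ\Phi=\sum_{|\kappa|\le n}\partial^\kappa\big(B\,(V\circ\Phi)\big)_\kappa.$$
The matrix $B$ is a smooth function of the derivatives of $\Phi$ of orders $1,\dots,n+1\le r$. It equals $I$ when $\Phi$ is the identity.

Put $\omega=\langle x\rangle^{-2\ell}$ and $\Lambda=(\omega\circ\Phi)\det(\nabla\Phi)/\omega$. Each of $B-I$ and $\Lambda^{-1}-1$ has the form
$$\sqrt h\sum_i\xi^ib_i(x)+O\big(h(1+|\xi|^2)\big)$$
with bounded nonrandom $b_i$. Since $E\xi=0$, the Cauchy–Schwarz inequality gives, for every unit vector $e$,
$$|e\cdot E[B\,(V\circ\Phi)]|^2\le E\big[|B^\intercal e|^2/\Lambda\big]\,E\big[\Lambda|V\circ\Phi|^2\big]\le(1+Ch)\,E\big[\Lambda|V\circ\Phi|^2\big].$$
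Take the supremum over $e$ and integrate against $\omega$. The change of variables $\int\omega\Lambda|V\circ\Phi|^2=\int\omega|V|^2$ completes the proof. ∎

### 4.2 Expansion for the mollified equation

Choose a kernel in $C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,2r-2$. For $c\in\{f,g_i\}$, let $c^\varepsilon$ be its convolution in $x$ with this kernel at scale $\varepsilon\le1$. Then

$$|\partial_t^l\partial^\alpha c^\varepsilon|\le C\varepsilon^{-(|\alpha|-r)_+}\qquad(\alpha\ne0),\tag{15}$$
$$c-c^\varepsilon=\sum_{|\alpha|=n}\partial^\alpha c_\alpha,\qquad|c_\alpha|\le C\varepsilon^{r+n}\qquad(0\le n\le r-1).\tag{16}$$

To obtain (16), apply Taylor's formula with integral remainder of order $r+n$ under the convolution, in the sense of distributions. The polynomial terms vanish. In the remainder, take $n$ derivatives outside the integral.

Define $D_i=g_i^\varepsilon\cdot\nabla$ and, using the untruncated $\xi$,
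$$A_iu=\sum_{l=0}^i\frac{1}{(2i-2l)!\,l!}\,E\Big[\nabla^{2i-l}u\big((G^\varepsilon\xi)^{\otimes(2i-2l)}\otimes(f^\varepsilon)^{\otimes l}\big)\Big].$$
Thus $A_0$ is the identity, and $L=A_1$ is the generator of the mollified equation.

Consider families $u$ of smooth functions on $\mathcal I\times\mathbb R^d$, indexed by $\varepsilon$. For $s\in\mathbb Z$, write $u\in\mathcal H^s$ if, for each integer $\sigma\ge1-r$, there are $C,\ell$ independent of $\varepsilon$ with
$$\Big(\int_{\mathcal I}\|u(t)\|_{\sigma,\ell}^2\,dt\Big)^{1/2}\le C\varepsilon^{-(\sigma-s)_+}.$$
Set
$$\mathcal X^s=\{u\in\mathcal H^s:D_iu\in\mathcal H^s\text{ for all }i\},\qquad\mathcal Y^s=\mathcal H^s+\sum_iD_i\mathcal H^s.$$
Directly from the definition, $\nabla\mathcal H^s\subset\mathcal H^{s-1}$ and $\varepsilon\mathcal H^{s-1}\subset\mathcal H^s\subset\mathcal H^{s-1}$.

Call $c$ a *coefficient* if it is a polynomial in $f^\varepsilon$, $G^\varepsilon$ and their time derivatives. Products of coefficients and their first $x$-derivatives satisfy $\partial^\alpha c=O_{\rm pol}(\varepsilon^{-(|\alpha|-r+1)_+})$. Multiplication by such a product preserves $\mathcal H^s$ for $s\le r-1$. For $\sigma<0$ this follows by duality. For $\sigma\ge0$ it follows from Leibniz's rule and
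$$(a-r+1)_++(\sigma-a-s)_+\le(\sigma-s)_+\qquad(0\le a\le\sigma).$$
Now use $[\partial_a,D_i]=\partial_ag_i^\varepsilon\cdot\nabla$ and $cD_iF=D_i(cF)-(D_ic)F$. For $s\le r$ and every coefficient $c$, we obtain

$$\mathcal Y^s\subset\mathcal H^{s-1},\qquad\nabla\mathcal X^s\subset\mathcal X^{s-1},\qquad c\,\mathcal Y^{s-1}\subset\mathcal Y^{s-1}.\tag{17}$$

In the next two proofs, the superscript $\varepsilon$ on $f$ and $g_i$ is omitted.

**Lemma 8.** *For $s\le r$,*
$$L\mathcal X^s\subset\mathcal H^{s-1},\qquad A_i\mathcal H^s\subset\mathcal Y^{s-2i+1}\ \ (i\ge1),\qquad A_i\mathcal X^s\subset\mathcal Y^{s-2i+2}\ \ (i\ge2).$$

**Proof.** The first inclusion follows from $Lu=f\cdot\nabla u+\frac12\sum_jg_j\cdot D_j\nabla u$.

For the second, the terms of $A_i$ with $l\ge1$ have order at most $2i-1$. The term with $l=0$ is a sum of expressions $cD_j\partial^\alpha u$ with $|\alpha|=2i-1$, so (17) applies.

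For the third, the terms with $l\ge2$ have order at most $2i-2$. The term with $l=1$ is a sum of expressions $cD_j\partial^\alpha u$ with $|\alpha|=2i-2$, and these lie in $\mathcal H^{s-2i+2}$. The term with $l=0$ is a sum of expressions $c\,\nabla^3v(g_a,g_b,g_e)$, where $v=\partial^\alpha u$ and $|\alpha|=2i-3$. Here $D_j\nabla v\in\mathcal H^{s-2i+2}$ for all $j$, and
$$\nabla^3v(g_a,g_b,g_e)=D_a(g_b\cdot D_e\nabla v)-(D_ag_b)\cdot D_e\nabla v-(D_ag_e)\cdot D_b\nabla v.$$
The right side belongs to $\mathcal Y^{s-2i+2}$, and (17) finishes the proof. ∎

The next lemma takes the place of elliptic regularity.

**Lemma 9.** *Let $s\le r$, and let $F\in\mathcal Y^s$ have compact support in $x$. Let $u$ solve $(\partial_t+L)u=F$, with $u(T)=\varphi$ if $s=r$ and $u(T)=0$ otherwise. Then $u\in\mathcal X^s$. For each $\sigma\ge1-r$ and some $\ell$,*
$$\sup_{t\in\mathcal I}\|u(t)\|_{\sigma,\ell}\le C\varepsilon^{-(\sigma-s)_+}.$$

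**Proof.** The coefficients are smooth with compact support. By the Feynman–Kac formula, this equation and its adjoint have smooth solutions, and the integrations by parts below are justified.

*Basic estimate.* Use the inner product and norm of $L^2(\omega)$, where $\omega=\langle x\rangle^{-2\ell}$ and $\ell\in\mathbb R$. Write $DV=(D_iV)_i$. Since $|\operatorname{div}(\omega g_i)|\le C\omega$,
$$(D_iR,V)=-(R,D_iV)+O(\|R\|\|V\|).$$
We have $L=\frac12\sum D_i^2+\bar f\cdot\nabla$ with $\bar f=f-\frac12\sum D_ig_i$, and
$$\operatorname{div}(\omega\bar f)=O(\omega)-\tfrac12\,\omega\sum_iD_i(\operatorname{div}g_i).$$
Integrating the last term by parts once more gives
$$(LV,V)\le-\tfrac12\|DV\|^2+C\|V\|(\|V\|+\|DV\|).$$
The same bound holds for the adjoint $L^*$ with respect to Lebesgue measure, because $(L^*V,V)=\int V\cdot L(\omega V)$ and $|D_i\omega|+|L\omega|\le C\omega$.

Suppose that $(\partial_t+L)V$ or $(\partial_t-L^*)V$ equals $R_0+\sum_{i\geq1} D_iR_i$, where
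$$|R_0|\le C(|V|+|DV|)+\Theta,\qquad|R_i|\le C|V|+\Theta.$$
The Young and Gronwall inequalities give

$$\sup_t\|V\|^2+\int\|DV\|^2dt\le C\Big(\|V_*\|^2+\int\|\Theta\|^2dt\Big),\tag{18}$$

where $V_*$ is the terminal or the initial value, respectively.

*The case $\sigma\ge0$.* Write $F=F^0+\sum D_iF^i$ with $F^i\in\mathcal H^s$, and take $V=(\varepsilon^{(|\alpha|-s)_+}\partial^\alpha u)_{|\alpha|\le\sigma}$. The commutator $[\partial^\alpha,L]u$ is a linear combination of
$$\partial^\kappa f\cdot\nabla\partial^{\alpha-\kappa}u,\qquad\partial^\kappa g_i\cdot D_i\nabla\partial^{\alpha-\kappa}u,\qquad\nabla^2\partial^{\alpha-\kappa-\iota}u\,(\partial^\kappa g_i,\partial^\iota g_i),$$
with $\kappa,\iota\ne0$. The commutator $[\partial^\alpha,D_i]$ has terms of the first kind, with $g_i$ in place of $f$. Since $s\le r$,
$$(|\kappa|-r)_++(|\alpha|-|\kappa|+1-s)_+\le(|\alpha|-s)_+\qquad(1\le|\kappa|\le|\alpha|).$$
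Combine this with (15), applying it twice for terms of the third kind. Then (18) applies with
$$\Theta=C\sum_i\sum_{|\alpha|\le\sigma}\varepsilon^{(|\alpha|-s)_+}|\partial^\alpha F^i|,$$
and its right side is bounded for large $\ell$. The same inequality gives $\varepsilon^{(|\alpha|-s)_+}|\partial^\alpha D_iu|\le C(|V|+|DV|)$. This proves the bounds for $\sigma\geq0$.

*The case $1-r\le\sigma<0$.* If $s=r$, the bounds follow from those for $\sigma=0$. So assume $u(T)=0$. For smooth compactly supported $\psi,\psi_i$, solve
$$(\partial_t-L^*)\rho=\psi_0+\sum_{i\geq1} D_i^*\psi_i\quad\text{on }[t,T],\qquad\rho(t)=\psi.$$
Take $V=(\partial^\alpha\rho)_{|\alpha|\le|\sigma|}$. With summation over the coordinates $a,b$, the commutator $[\partial^\alpha,L^*]\rho$ is a linear combination of
$$\operatorname{div}(\partial^\kappa f\,\partial^{\alpha-\kappa}\rho),\qquad\partial_a\partial_b(\partial^\kappa g_i^a\,\partial^\iota g_i^b\,\partial^{\alpha-\kappa-\iota}\rho),\qquad\partial_a\partial_b(g_i^aY^b),$$
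where $Y=\partial^\kappa g_i\,\partial^{\alpha-\kappa}\rho$ and $\kappa,\iota\neq0$. Since $|\sigma|+1\le r$, the first two expressions are $O(|V|)$. The third equals $D_i(\operatorname{div}Y)+O(|V|)$, and $\operatorname{div}Y=O(|V|)$. Likewise, $\partial^\alpha D_i^*+D_i\partial^\alpha$ has order at most $|\alpha|$ and bounded coefficients.

Thus (18), with weight $\langle x\rangle^{2\ell}$, gives
$$\int_t^T\Big(\|\rho\|^2_{|\sigma|,-\ell}+\sum_i\|D_i^*\rho\|^2_{|\sigma|,-\ell}\Big)\le C\Big(\|\psi\|^2_{|\sigma|,-\ell}+\sum_{i\ge0}\int_t^T\|\psi_i\|^2_{|\sigma|,-\ell}\Big).$$
The required bounds now follow by duality from
$$\int u(t)\psi+\int_t^T\!\!\int\Big(u\psi_0+\sum_i\psi_iD_iu\Big)=-\int_t^T\!\!\int\Big(F^0\rho+\sum_iF^iD_i^*\rho\Big).\qquad∎$$

Define the terms of the expansion by $u_0(T)=\varphi$, $u_j(T)=0$ for $j\ge1$, and

$$(\partial_t+L)u_j=-F_j,\qquad F_j=\sum_{\substack{i,l\ge0\\2\le i+l\le j+1}}\frac1{l!}\,A_i\,\partial_t^lu_{j+1-i-l}.\tag{19}$$

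**Lemma 10.** *For every $j\ge0$,*
$$u_j\in\mathcal X^{r-2j},\qquad\partial_t^lu_j\in\mathcal H^{r-2j-2l+1}\ \ (l\ge1),\qquad\partial_t^lu_j\in\mathcal Y^{r-2j-2l+2}\ \ (l\ge2).$$
*For $0\le n\le r-1$ and some $\ell$,*

$$\sup_{t\in\mathcal I}\|u_j(t)\|_{-n,\ell}\le C\varepsilon^{-(2j-r-n)_+}.\tag{20}$$

**Proof.** Use induction on $j$, and put $s=r-2j$. We first show that $\partial_t^lF_j\in\mathcal Y^{s-2l}$ for all $l\ge0$. This is trivial for $F_0=0$. In general, $\partial_t^lF_j$ is a combination of terms $(\partial_t^{a}A_i)\partial_t^{b}u_{j'}$ with
$$j'<j,\qquad i+b\ge2,\qquad i+a+b+j'=j+1+l.$$
There are four cases.

- If $a\ge1$, counting derivatives puts the term in $\mathcal H^{r-2j'-2b-2i}\subset\mathcal H^{s-2l}$.
- If $a=b=0$, use the third inclusion of Lemma 8.
- If $a=i=0$, use the induction hypothesis.
- If $a=0$ and $i,b\ge1$, apply the second inclusion of Lemma 8 to $\partial_t^bu_{j'}\in\mathcal H^{r-2j'-2b+1}$.

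Lemma 9 now gives $u_j\in\mathcal X^s$ and (20). By Lemma 8, $\partial_tu_j=-Lu_j-F_j\in\mathcal H^{s-1}$.

Finally, argue by induction on $l\ge1$, differentiating (19) $l$ times in $t$. The terms $L\partial_t^lu_j$ and $\partial_t^lF_j$ lie in $\mathcal Y^{s-2l}$. The terms in which $L$ is differentiated lie in $\mathcal H^{s-2l}$. Hence $\partial_t^{l+1}u_j\in\mathcal Y^{s-2l}\subset\mathcal H^{s-2l-1}$. ∎

### 4.3 Proof of Theorem 5

Fix $\eta>0$ with $(r+n)/(2+\eta)\ge\beta$. Choose $N\ge J$ with $\eta(N+1)\ge2r+d+4$. Let $h\le\varepsilon^{2+\eta}$ and $v=\sum_{j=0}^Nh^ju_j$.

Denote by $u^h(t,x)$ the expectation of $\varphi$ at time $T$ for the Euler scheme with the *original* coefficients, started from $x$ at a grid time $t$. We claim that

$$\|u^h(t)-v(t)\|_{-n,\ell}\le C\varepsilon^{r+n}.\tag{21}$$

The two functions agree at $T$. By Lemma 7, it suffices to bound the sum over the grid of $\|Qv(t+h)-v(t)\|_{-n,\ell}$. Let $Q^\varepsilon$ be the Euler step with mollified coefficients.

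*Step 1: the residual of $Q^\varepsilon$.* Lemma 10 and Sobolev embedding in $t$ and $x$ give
$$\partial_t^l\partial^\alpha u_j=O_{\rm pol}(\varepsilon^{-2j-2l-|\alpha|-d-2}).$$
Expand $Q^\varepsilon v(t+h)-v(t)$ by Taylor's formula in $(t,x)$, with remainder of order $2N+4$. Half-integer powers of $h$ vanish by symmetry. The powers up to $h^{N+1}$ cancel by (19), apart from the truncation error in the moments of $\xi$, which is smaller than any power of $h$.

A term carrying $h^q$ is $O_{\rm pol}((h/\varepsilon^2)^q\varepsilon^{-d-2})$. The residual is therefore $O_{\rm pol}((h/\varepsilon^2)^{N+2}\varepsilon^{-d-2})$. For large $\ell$, the sum of its norms over at most $\Delta/h$ steps is bounded by
$$C\varepsilon^{\eta(N+1)-d-4}\le C\varepsilon^{2r}.$$

*Step 2: the difference $Q-Q^\varepsilon$.* Write $v_+=v(t+h)$ and $\Phi_\tau=x+hf^\varepsilon+\tau\sqrt h\,G^\varepsilon\xi$. Taylor's formula around $\Phi_1$ gives
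$$(Q-Q^\varepsilon)v_+=h(f-f^\varepsilon)\cdot Y_0+h\sum_i(g_i-g_i^\varepsilon)\cdot Y_i+R.$$
Here $Y_0=E[\nabla v_+(\Phi_1)]$ and, since $E\xi=0$,
$$Y_i=h^{-1/2}E[\xi^i\nabla v_+(\Phi_1)]=\sum_j\int_0^1E\big[\xi^i\xi^j\,\nabla^2v_+(\Phi_\tau)\,g_j^\varepsilon(t,x)\big]\,d\tau.$$
All maps that occur here, including those in the remainder, are diffeomorphisms with the same bounds as $\Phi$. Composition with them is bounded in $\|\cdot\|_{\sigma,\ell}$ for $0\le\sigma\le r$. By (16) with $n=0$,
$$\|R\|_{0,\ell}\le Ch\varepsilon^{2r}\|\nabla^2v_+\|_{0,\ell}.$$

In $Y_i$, replace $g_j^\varepsilon(t,x)$ by $g_j^\varepsilon(t+h,\Phi_\tau)$. This produces $(D_j\nabla v)(t+h,\Phi_\tau)$. The difference between the two values of $g_j^\varepsilon$, together with its derivatives up to order $r-1$, is at most $C\sqrt h\,(1+|\xi|)\langle x\rangle$. Set
$$\Psi=(\nabla v,\ D_1\nabla v,\dots,D_{d'}\nabla v,\ \varepsilon\nabla^2v).$$
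Since $\sqrt h\le\varepsilon$, we obtain $\|Y_i\|_{r-1,\ell+1}\le C\|\Psi(t+h)\|_{r-1,\ell}$ for all $i\geq0$.

By (16) and $n$ integrations by parts, $\|(c-c^\varepsilon)Y\|_{-n,\ell}\le C\varepsilon^{r+n}\|Y\|_{n,\ell}$. Consequently,
$$\|(Q-Q^\varepsilon)v_+\|_{-n,\ell+1}\le Ch\varepsilon^{r+n}\|\Psi(t+h)\|_{r-1,\ell}.$$
Lemma 10 and $h\le\varepsilon^2$ give $v\in\mathcal X^r$ and $h\partial_tv\in\mathcal H^{r+1}$, uniformly in $h$. So $\Psi$ and $h\partial_t\Psi$ lie in $\mathcal H^{r-1}$. Summing over the grid,
$$h\sum_t\|\Psi(t+h)\|_{r-1,\ell}\le\int_{\mathcal I}\big(\|\Psi\|_{r-1,\ell}+h\|\partial_t\Psi\|_{r-1,\ell}\big)\,dt\le C.$$
Together with Step 1, this proves (21).

*Step 3: extrapolation.* Take $t=t_{k-1}$ in (21), and let the step tend to zero with $\varepsilon$ fixed. The Euler moments converge to the exact ones under a polynomial bound. Hence $u_0(t_{k-1})$ is within $C\varepsilon^{r+n}$ of the corresponding component of $m_k$, in the norm $\|\cdot\|_{-n,\ell}$.

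Now let $h$ be the step bound in (13), and put $\varepsilon=h^{1/(2+\eta)}$. Apply (21) to each of the $J$ schemes. The weights $\gamma_i$ remove $u_1,\dots,u_{J-1}$. By (20),
$$\|\widetilde m_{h,k}-m_k\|_{-n,\ell}\le C\varepsilon^{r+n}+C\sum_{j=J}^Nh^j\varepsilon^{-(2j-r-n)_+}\le C(\varepsilon^{r+n}+h^J)\le Ch^\beta.\qquad∎$$

## 5 Sharpness study

### 5.1 Test equations

The equations below act in four stages during each sampling interval. The first creates a small oscillation in the law of a quantity $Z$. The second conserves $Z$, although its Euler approximation does not. The third records the oscillation in another coordinate, and the fourth makes the process mix.

Let $\chi_1,\dots,\chi_4\ge0$ be smooth and $1$-periodic, with $\chi_j$ supported in $((j-1)/4,j/4)$ modulo one. Normalize them so that $\chi_1,\chi_2^4,\chi_3,\chi_4^2$ have integral one over a period. For $x\in\mathbb R^4$, put $V=(x_1,x_2)$ and $Z=x_3-x_1x_2$. Fix a nonzero $\zeta\in C_c^\infty(\mathbb R^2)$ with $\zeta\ge0$. For $0<\varepsilon\le1$, consider

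$$\begin{aligned}dx={}&\chi_1\,\varepsilon^r\zeta(V)\sin(Z/\varepsilon)\,\mathbf e_3\,dt\\&+\chi_2\big[(\mathbf e_1+x_2\mathbf e_3)\,dw^1+(\mathbf e_2+x_1\mathbf e_3)\,dw^2\big]\\&+\chi_3\,\varepsilon^r\zeta(V)\cos(Z/\varepsilon)\,\mathbf e_4\,dt\\&+\chi_4^2\,(\theta\mathbf e_4-x)\,dt+\chi_4\,dw,\end{aligned}\tag{22}$$

where the $\mathbf e_j$ are the coordinate vectors. Take $\mathcal D=[-1,1]$, $\theta_0=0$ and $t_k=k$.

The assumptions of Theorem 6 hold uniformly in $\varepsilon$. Condition (B$_r$) is immediate. The last stage maps $y$ to
$$e^{-1}y+(1-e^{-1})\theta\mathbf e_4+\mathcal N(0,\sigma_*^2I),\qquad\sigma_*^2=(1-e^{-2})/2.$$
For $\mathcal V(x)=x_1^2+x_2^2+|x_3|+|x_4|$, Young's inequality gives $\mathcal V(z_{k+1})\le\frac12\mathcal V(z_k)+\eta_k$. Here $\eta_k$ is independent of $z_k$ and has uniformly bounded moments of each order. The Gaussian term gives a uniform minorization on each sublevel set of $\mathcal V$. By Harris' theorem (Hairer & Mattingly 2011), these two properties imply geometric ergodicity with uniform constants. We start the chain in its invariant law, so (A1) holds.

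The invariant law is the convolution of $\mathcal N(0,\sigma_*^2I)$ with a law that has uniformly bounded moments. This gives (D$_n$) for every $n$. The variance $\Sigma_k\ge\sigma_*^2I$ does not depend on $\theta$, its $(4,4)$ entry is bounded, and $\mu_k'=(1-e^{-1})\mathbf e_4$. These facts give (A2) and (A3).

### 5.2 Lower bounds

**Theorem 11.** *Let $r\ge3$ and $J\ge r$, and let $\xi$ have any law allowed in Section 4. There are $c_*,c>0$ such that, for small $h$ with $1/h\in\mathbb N$, equation (22) with $\varepsilon=c_*\sqrt h$ satisfies, for all $k$ and $M$,*
$$E\big|(\mu_k-\mu_{h,k})(z_{k-1};\theta_0)\big|\ge c\,h^{r/2},\qquad|\Delta\theta_M(h)|\ge c\,h^{r-1/2}.$$

**Proof.** By stationarity, the indices $k$ and $M$ may be dropped. A superscript $0$ refers to the linear equation obtained by deleting the two oscillating terms.

The exact and Euler moments of the linear equation are quadratic polynomials in $x$. Theorem 5, applied with a large smoothness index, therefore gives $\widetilde m_h^0-m^0=O_{\rm pol}(h^J)$. Note that $h^J=O(\varepsilon^{2r})$.

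The deleted drifts are $O(\varepsilon^r)$. By Gronwall's inequality, both $m$ and $m_h$ differ from $m^0$ by $O_{\rm pol}(\varepsilon^r)$. The same holds for their $\theta$-derivatives, since all these moments are quadratic in $\theta$. Hence $\Gamma_h-\Gamma^0=O_{\rm pol}(\varepsilon^r)$. The variance $\Sigma^0$ does not depend on $\theta$, and its fourth row is $\sigma_*^2\mathbf e_4^\intercal$. So (5) gives

$$W_h'(0)=-2(1-e^{-1})\,\sigma_*^{-2}\,E(\mu-\mu_h)_4+O(\varepsilon^{2r}).\tag{23}$$

Start the diffusion and the schemes from $z_0$, and let $V,Z$ denote the initial values. Use the index $i=0$ for the diffusion and $i=1,\dots,J$ for the scheme with step $h/i$. Let $V_i,Z_i$ be the values after the second stage.

By Itô's formula, the diffusion conserves $Z$ in that stage. The $i$th scheme changes it by
$$\delta_i=-\frac hi\sum_j\chi_2(jh/i)^2\,\xi_j^1\xi_j^2.$$
Put $\delta_0=0$. Including the first stage, we have, uniformly,
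$$Z_i=Z+\varepsilon^r\zeta(V)\sin(Z/\varepsilon)+o(\varepsilon^r)+\delta_i.$$
The pair $(V_i-V,\delta_i)$ is independent of $z_0$. The fourth component of the $i$th conditional mean is

$$a_i\,(z_0)_4+b_i\,\varepsilon^r\,E\big[\zeta(V_i)\cos(Z_i/\varepsilon)\mid z_0\big],\tag{24}$$

where the constants satisfy $b_i\to e^{-1}$ and $a_0-\sum_{i\ge1}\gamma_ia_i=O(h^J)$. Expanding the cosine gives
$$\cos\frac{Z_i}\varepsilon=\cos\frac{Z+\delta_i}\varepsilon-\frac{\varepsilon^{r-1}}2\,\zeta(V)\Big(\cos\frac{\delta_i}\varepsilon-\cos\frac{2Z+\delta_i}\varepsilon\Big)+o(\varepsilon^{r-1}).$$
Under the invariant law, $Z$ contains a $\mathcal N(0,\sigma_*^2)$ summand that is independent of its remaining part and of $V,V_i,\delta_i$ jointly. The terms containing $Z$ therefore have exponentially small expectation, also after multiplication by $\zeta(V_i)$.

For $i\ge1$,$$(V_i-V,\ \delta_i/\varepsilon)\Rightarrow\big(V_0-V,\ \mathcal N(0,1/(ic_*^2))\big)$$
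by Lindeberg's theorem. The two limits are independent, because $\xi^1\xi^2$ is uncorrelated with $\xi^1$ and $\xi^2$. The pair $(V,V_0)$ has a nondegenerate Gaussian law that does not depend on $\varepsilon$. Choose $c_*$ so small that
$$\Xi=1-\sum_{i=1}^J\gamma_i\,e^{-1/(2ic_*^2)}\ge\tfrac12.$$
Averaging (24), and using that the cutoff in (14) contributes less than any power of $h$, we get
$$E(\mu-\mu_h)_4=-\frac{\Xi}{2e}\,E[\zeta(V)\zeta(V_0)]\,\varepsilon^{2r-1}+o(\varepsilon^{2r-1}).$$
With (23) and (7), this proves the lower bound on the bias.

Averaging (24) against $\cos(Z/\varepsilon)$ instead gives
$$E\big[\cos(Z/\varepsilon)\,(\mu-\mu_h)_4\big]=\frac{\Xi}{2e}\,E[\zeta(V_0)]\,\varepsilon^r+o(\varepsilon^r),$$
which proves the lower bound on the error of the mean. ∎

On this family, the error of the moments is at least of order $h^{r/2}$, while the bias is $h^{r-1/2+o(1)}$. By Lemma 2, $\sqrt M\,|\widehat\theta_M(h)-\theta_0|$ diverges in probability along the family if $h\to0$ and $Mh^{2r-1}\to\infty$. Neither more extrapolation levels nor smoother densities can therefore improve the exponent uniformly over the class.

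## 6 Conclusions

The qualitative bias statement of Jimenez (2012) has been replaced by bounds that are uniform in the sample size, together with a joint limit theorem in $M$ and $h$. These hold for every regular weak scheme. For coefficients with $r$ derivatives and sufficiently regular observation densities, extrapolated Euler estimators reach every order below $r-\frac12$, even with degenerate noise. This exponent is sharp, and it is almost twice the best exponent that bounds on the absolute error of their moments can give.

Three limitations remain. The bound at the endpoint $\beta=r-\frac12$ is not proved. The lower bound concerns the worst case for the estimators (14), and does not apply to other constructions such as randomized unbiased simulation (Rhee & Glynn 2015). Finally, as in the definition of Jimenez, the moments of the scheme are taken to be evaluated exactly, so any Monte Carlo error is additional.
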